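\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\csection}[1]{\begin{center}\stepcounter{section}{\bf\large\arabic{section}. #1}\end{center}}
\newcommand{\csubsection}[1]{\begin{center}\stepcounter{subsection}{\it\arabic{section}.\arabic{subsection}. #1}\end{center}}
\newcommand{\asub}[1]{\begin{center}{\it #1}\end{center}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\var{\operatorname{var}}
\def\tr{\operatorname{tr}}
\def\cum{\operatorname{cum}}
\def\MSE{\operatorname{MSE}}
\def\mS{\mathcal S}
\def\mB{\mathcal B}
\def\VB{\widehat V_{\rm BLB}}
\def\VC{\widehat V_{\rm CB}}
\def\ve{\varepsilon}

\begin{document}

\begin{center}
{\bf\Large Subsampling Bootstraps for Dependent Data:\\ Optimal Hyperparameters and the Exact\\[3pt] Minimax Risk under a Time Budget}
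\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Ma and Wang expressed the mean squared error (MSE) of the bag of little bootstraps (BLB) variance estimator through its hyperparameters, for the mean of independent observations. We extend their theorem to smooth nonlinear statistics of stationary time series, with remainders that are uniform in the hyperparameters. Under a time budget $C$, the best relative MSE of BLB is of order $C^{-2/3}$ for independent data, but only $C^{-1/2}$ under positive serial correlation. We then optimize over all resampling procedures. Let $m$ be the number of records that the budget allows one to read and fit once. If the autocovariances are bounded by a multiple of $e^{-\lambda|t|}$, the minimax relative MSE of procedures that select their records in advance is $\{2+o(1)\}\log m/(\lambda m)$. A new estimator attains this constant using only unweighted refits of the statistic. Selecting records adaptively can reduce the risk by a factor of at most two. We also find the minimax rate for polynomially decaying autocovariances.
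\end{abstract}

\csection{INTRODUCTION}

Many statistics are easy to compute and hard to differentiate. The bootstrap supplies their standard errors (SE) by refitting alone, but on a massive dataset few full refits are affordable. The bag of little bootstraps (BLB) of Kleiner et al.\ (2014) therefore draws $R$ subsets of size $n$ from the $N$ records, and refits the statistic on $B$ reweighted versions of each. Sengupta et al.\ (2016) asked how $(n,B,R)$ should be chosen when the running time is limited.

Ma and Wang (2020) addressed this question for the mean of independent observations with variance $\sigma^2$ and fourth central moment $\sigma_4$. Their Theorem 3 gives
\begin{equation}\label{MW}
N^2\MSE(\widehat{\rm SE}{}^2)=\Big(\frac{\sigma^4}{n^2}+\frac{2\sigma^4}{RB}+\frac{\sigma_4-\sigma^4}{nR}+\frac{\sigma_4-\sigma^4}{N}\Big)\{1+o(1)\}.
\end{equation}
They minimize this over $(B,R)$ subject to $\beta_1nBR+\beta_2nR\le C$, where $\beta_1$ and $\beta_2$ are the times needed to fit and to read one record. Ma, Leng and Wang (2024) state the expansion under six moments, $n\asymp R\asymp B$ and $N=o(nBR)$. They also treat vector means and the choice of $n$, and they mention dependent data as a possible extension. For time series, Sengupta et al.\ (2016) prove consistency of a subsampled block bootstrap. We know of no counterpart of \eqref{MW} for such data, nor of a result on the accuracy that arbitrary refitting schemes can reach on them within a budget.

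This article provides both. Theorem 1 extends \eqref{MW} to smooth statistics of stationary sequences, with no relation imposed between $n$, $B$ and $R$. It contains \eqref{MW} under four moments, and it shows that the constants change when the statistic is nonlinear. Theorem 2 optimizes all hyperparameters jointly. Serial correlation turns out to slow the best BLB from $C^{-2/3}$ to $C^{-1/2}$. Theorems 3 and 4 show that this loss is avoidable. For exponentially decaying autocovariances the optimal order is $\log m/m$, where $m=\min\{N,\lfloor C/(\beta_1+\beta_2)\rfloor\}$, and we determine the leading constant. To first order, each record needs to be read once and fitted once, and knowing the gradient of the statistic would bring no gain.

Several ingredients are borrowed. Moving blocks are due to K\"unsch (1989), and variance estimation from batch refits to Carlstein (1986); see Su et al.\ (2023) for general functionals. Flat-top lag windows come from Politis and Romano (1995). Liu and Flegal (2018) and Vats and Flegal (2022) combine such windows with batch means. These windows remove the bias caused by serial correlation in an average. We must also remove the bias caused by refitting a nonlinear statistic on short batches. For this we use multilevel Monte Carlo (Giles, 2008), in the antithetic form of Bujok et al.\ (2015) and Blanchet and Glynn (2015). For a fully observed sample, sharp constants over analytic classes are a classical subject (Golubev and Levit, 1996; Efromovich, 1998), and we claim no novelty for the constant in the case of a contiguously observed mean. Our contribution is to attain it by refits at unit cost, and to bound what any other choice of records could achieve. Eldar et al.\ (2020) give lower bounds under adaptive sampling for the different problem of estimating a Toeplitz matrix.

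Section 2 describes the estimators, and Section 3 states their properties. Section 4 works out two examples and Section 5 concludes. All proofs are in the Appendix.

\csection{BOOTSTRAP METHODS}

\csubsection{Data, Statistic and Time Cost}

Let $\mS=(X_1,\dots,X_N)$ be part of a stationary sequence with mean $\mu$ in a separable Hilbert space with norm $|\cdot|$. The statistic is $g(\overline X)$ for a real function $g$. Put
\[
a=\nabla g(\mu),\quad H=\nabla^2g(\mu),\quad Y_t=\ip{a}{X_t-\mu},\quad \gamma(t)=E(Y_0Y_t),\quad \sigma^2=\sum_{t\in\mathbb Z}\gamma(t).
\]
The target is the asymptotic squared standard error $\sigma^2/N$, and we assume $\sigma^2>0$. We work with $\widehat V=N\widehat{\rm SE}{}^2$ and $\MSE(\widehat V)=E(\widehat V-\sigma^2)^2$.

We write $\|\xi\|_p=(E|\xi|^p)^{1/p}$. Dependence is measured as in Wu (2005). Suppose that $X_t=F(e_{t-j}:j\in\mathbb Z)$ for i.i.d.\ variables $e_t$, and let $\xi^{[t]}$ be the result of replacing $e_t$ by an independent copy in $\xi$. The following conditions are used.
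\begin{itemize}
\item[(C1)] For every $p\ge2$, $\|X_0\|_p<\infty$ and $\sum_j\delta_p(j)\le\Lambda_p<\infty$, where $\delta_p(j)=\|X_j-X_j^{[0]}\|_p$.
\item[(C2)] The function $g$ is measurable and $|g(x)|\le\Lambda(1+|x-\mu|)^\Lambda$. On the ball $|x-\mu|<1/\Lambda$ it has four continuous Fr\'echet derivatives, all bounded by $\Lambda$.
\item[(C3)] $\sum_{r,s,t}|\cum(Y_0,Y_r,Y_s,Y_t)|\le\Lambda$.
\end{itemize}
Smoothness is required only near $\mu$, so the correlation coefficient is covered. So is the root of a smooth estimating equation on a compact set, provided the population root is unique, interior and nonsingular. In that case $X_t$ is the estimating function of record $t$, regarded as an element of a Sobolev space of high order.

A {\it fit} evaluates $g$ at a weighted mean of some records, and costs $\beta_1>0$ per record involved. Reading a record costs $\beta_2>0$. This is the accounting of Ma and Wang (2020). The total budget is $C$, and
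\[
m=\min\{N,\lfloor C/(\beta_1+\beta_2)\rfloor\}.
\]

\csubsection{Bag of Little Bootstraps with Blocks}

Fix a block length $\ell$, and let $K=\lfloor N/\ell\rfloor$. There are $N_\ell=N-\ell+1$ blocks of $\ell$ consecutive records. For $r=1,\dots,R$, draw $k$ of them uniformly with replacement. They form a subset of size $n=k\ell$ with mean $\overline X^{(r)}$. For $b=1,\dots,B$, draw $K$ blocks uniformly with replacement from these $k$, and call their mean $\overline X^{(r,b)}$. Define
\[
\VB=\frac{K\ell}{RB}\sum_{r=1}^R\sum_{b=1}^B\big\{g(\overline X^{(r,b)})-g(\overline X^{(r)})\big\}^2 .
\]
For $\ell=1$ this is exactly the estimator of Ma and Wang (2020). Like them, we charge it $\beta_1nBR+\beta_2nR$. Counting the fit on each subset would replace $\beta_2$ by $\beta_1+\beta_2$, which does not affect Theorem 2.

\csubsection{Corrected Batches}

The corrected batch (CB) estimator spends almost all of its budget on one pass over short batches. The remainder pays for refitting a few batches together with random subsets of increasing size. Its only hyperparameter is a lag cutoff $d$. Set
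\[
J=\lceil d^{1/6}\rceil,\quad h=\lceil d/J\rceil,\quad R_*=\frac{m}{J^2h},\quad n_s=2^sh,\quad R_s=\lceil 2^{-3s/2}R_*\rceil\quad(0\le s\le L),
\]
where $L$ is the least nonnegative integer with $4^L\ge R_*$. Let
\[
m_0=5(4J+2)\sum_{s=0}^LR_sn_s,\qquad M=\lfloor(m-m_0)/h\rfloor-2J .
\]
Split the first $(M+2J)h$ records into consecutive batches of length $h$, numbered $1-J,\dots,M+J$, with means $\overline X_j$. For a list $A$ of records, possibly empty, with mean $\overline A$, define
\[
y_j(A)=\frac{|A|+h}{\sqrt h}\;g\Big(\frac{|A|\,\overline A+h\overline X_j}{|A|+h}\Big).
\]
This is a rescaled, unweighted fit on $A$ pooled with batch $j$. For a sequence $y=(y_j)$ and $1\le i,i'\le M$, put
\[
q_{i,i'}(y)=\frac12(y_i-y_{i'})\sum_{|j|\le J}(y_{i+j}-y_{i'+j}),\qquad Q(y)=\frac1{M^2}\sum_{i,i'=1}^Mq_{i,i'}(y).
\]
Thus $Q(y)$ is the empirical covariance of $y_i$ and $\sum_{|j|\le J}y_{i+j}$, which is a truncated lag-window estimator.

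A correction of level $s$ is generated as follows. Draw $i,i'$ independently and uniformly from $\{1,\dots,M\}$, and write $q=q_{i,i'}$. Independently draw a list $A$ of $n_s$ records from $\mS$, uniformly with replacement. For $s\ge1$, let $A'$ and $A''$ be its two halves. Set
\[
\Delta_0=q\{y(A)\}-q\{y(\emptyset)\},\qquad
\Delta_s=q\{y(A)\}-\tfrac12q\{y(A')\}-\tfrac12q\{y(A'')\}\quad(s\ge1).
\]
Let $\overline\Delta_s$ be the average of $R_s$ corrections of level $s$, all generated independently given $\mS$. The estimator is
\[
\VC=Q\{y(\emptyset)\}+\sum_{s=0}^L\overline\Delta_s .
\]
A correction of level $s$ involves at most $5(4J+2)n_s$ records, counted with repetition. Hence the cost is at most $(\beta_1+\beta_2)m\le C$, even if every record is read afresh for every fit.

\csection{THEORETICAL PROPERTIES}

\csubsection{The Mean Squared Error of BLB}

Let $Z_i=\ell^{-1/2}\sum_{t=i}^{i+\ell-1}(X_t-\mu)$, let $\Sigma_\ell$ be its covariance operator, and let $\sigma_\ell^2=\ip a{\Sigma_\ell a}$. Define
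\begin{align*}
\phi_i&=\ip a{Z_i}^2-\sigma_\ell^2+2\ell^{-1/2}\ip{\Sigma_\ell a}{HZ_i},\qquad v_\ell=\var(\phi_1),\qquad \overline\phi=N_\ell^{-1}\sum_{i=1}^{N_\ell}\phi_i,\\
b_\ell&=-\sigma_\ell^2+\frac{2}{\sqrt\ell}E\big\{\ip a{Z_1}\ip{Z_1}{HZ_1}\big\}
+\frac1\ell\Big\{\tr(H\Sigma_\ell H\Sigma_\ell)+E\,\nabla^3g(\mu)[Z_1,Z_1,\Sigma_\ell a]\Big\}.
\end{align*}

\begin{theorem}
Assume (C1) and (C2), and fix $\kappa>0$. Uniformly over $\ell\le N/2$, $N^\kappa\le n=k\ell\le N$ and $B,R\ge1$, the BLB estimator satisfies
\begin{align}
E(\VB)&=\sigma_\ell^2+\frac{b_\ell}k+O\big(k^{-3/2}+K^{-1}\big),\label{mean}\\
\var(\VB)&=\frac{2\sigma_\ell^4}{RB}+\frac{v_\ell}{kR}+\var(\overline\phi)+O\Big\{\frac1{\sqrt k}\Big(\frac1{RB}+\frac1{kR}+\frac1K\Big)\Big\}.\label{var}
\end{align}
Moreover $v_\ell=O(1)$, $\var(\overline\phi)=O(1/K)$ and $b_\ell=-\sigma_\ell^2+O(\ell^{-1/2})$. If $g$ is linear, (C1) is needed only for $p=4$, and the restriction $n\ge N^\kappa$ can be dropped.
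\end{theorem}

For independent data, $\ell=1$ and $g(x)=x$, we have $b_1=-\sigma^2$, $v_1=\sigma_4-\sigma^4$ and $\var(\overline\phi)=v_1/N$. When $\sigma_4>\sigma^4$, Theorem 1 therefore yields \eqref{MW} as $n\to\infty$, whatever $B$ and $R$ may be. In general the MSE has the leading terms
\begin{equation}\label{mse}
\Big(\sigma_\ell^2-\sigma^2+\frac{b_\ell}k\Big)^2+\frac{2\sigma_\ell^4}{RB}+\frac{v_\ell}{kR}+\var(\overline\phi).
\end{equation}
Both $b_\ell$ and $v_\ell$ involve the curvature of $g$. The first-order argument for general statistics in Section 3.3 of Ma and Wang (2020) does not capture these terms.

\csubsection{Hyperparameter Selection for BLB}

For fixed $(k,\ell)$, the Cauchy--Schwarz argument of Ma and Wang applies to the two middle terms of \eqref{mse}. If $v_\ell>0$, and rounding is ignored, it gives
\begin{equation}\label{Bstar}
B^*=\{2\sigma_\ell^4\beta_2k/(v_\ell\beta_1)\}^{1/2}.
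\end{equation}
We next optimize over all the hyperparameters. Call a sequence of them {\it admissible} if $k\to\infty$, $N^\kappa\le n\le N$ and $nR(\beta_1B+\beta_2)\le C$. The smallest MSE below refers to admissible sequences as $N\to\infty$.

\begin{theorem}
Assume (C1), (C2) and $C\ge N^{4\kappa}$.

(i) Suppose that the data are independent, $\ell=1$, $b_1\ne0$ and $C=o(N^{3/2})$. The smallest MSE of $\VB$ is
\[
3\big(|b_1|\sigma^4\beta_1/C\big)^{2/3}\{1+o(1)\},\quad\text{attained at}\quad k\sim\{b_1^2C/(\sigma^4\beta_1)\}^{1/3}.
\]

(ii) Suppose that $\gamma(t)\ge0$ for all $t$, $0<\Gamma=\sum_t|t|\gamma(t)<\infty$ and $C=o(N^{4/3})$. The smallest MSE of $\VB$ is
\[
4\sigma^3\Big(\frac{2\Gamma\beta_1}{C}\Big)^{1/2}\{1+o(1)\},\quad\text{attained at}\quad
k\sim\Big(\frac{2\sigma^2C}{\Gamma\beta_1}\Big)^{1/4},\quad \ell\sim\Big(\frac{2\Gamma^3C}{\sigma^6\beta_1}\Big)^{1/4}.
\]
In both cases one may take any $B\to\infty$ with $B/k\to0$, and $R=\lfloor C/\{n(\beta_1B+\beta_2)\}\rfloor$.
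\end{theorem}

In part (ii) the best block length is of order $\sqrt n$. This differs from the cube-root rule for the ordinary block bootstrap (Hall et al., 1995). Short blocks lose correlation, while having few blocks in a subset causes the bias $b_\ell/k$. BLB must balance these two biases within each subset.

\csubsection{General Resampling Procedures}

The CB estimator avoids this conflict.

\begin{theorem}
Assume (C1)--(C3), and let $d\to\infty$ with $d/m\to0$. Then $Mh/m\to1$ and
\[
\MSE(\VC)^{1/2}\le\{2\sigma^2+o(1)\}\sqrt{d/m}+\sum_{|t|>d}|\gamma(t)| .
\]
The $o(1)$ term is uniform over laws that share the constants $\Lambda,\Lambda_p$ and a summable bound on $|\gamma(t)|$.
\end{theorem}

It remains to ask whether another procedure could do better. A {\it resampling procedure} learns about the data only through fits, and its cost never exceeds $C$. It may be randomized, and it may choose the records and weights of each fit in the light of earlier results. It is {\it nonadaptive} if the set of records that it uses depends only on its own random numbers. CB, BLB, the subsampled double bootstrap and the $n$-out-of-$N$ bootstrap are all nonadaptive.

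Fix $g$ and a point $\mu_0$ at which (C2) holds and $\nabla g(\mu_0)\ne0$. Fix constants $\Lambda_p\ge3\sqrt p/|\nabla g(\mu_0)|$. For a decreasing function $D$, let $\mathcal P(D)$ consist of all laws that satisfy (C1)--(C3), $\sigma^2\ge1/2$ and $|\gamma(t)|\le D(|t|)$ for $t\neq0$. Define
\[
\mathcal R_{\rm all}=\inf_{\widehat V}\sup_{\mathcal P(D)}E\big(\widehat V/\sigma^2-1\big)^2,
\]
where the infimum is over all resampling procedures. Let $\mathcal R_{\rm non}$ be the same infimum over nonadaptive ones.

\begin{theorem}
Let $D_0,\lambda,\nu,\alpha>0$, and let $m\to\infty$.

(i) If $D(t)=D_0\exp(-\lambda t^\nu)$, then
\[
\mathcal R_{\rm non}=\frac4m\Big(\frac{\log m}{2\lambda}\Big)^{1/\nu}\{1+o(1)\},\qquad
\{\tfrac12+o(1)\}\mathcal R_{\rm non}\le\mathcal R_{\rm all}\le\mathcal R_{\rm non}.
\]
The risk $\mathcal R_{\rm non}$ is attained asymptotically by $\VC$, with $d$ the least integer for which $\sum_{t>d}D(t)\le m^{-1/2}$.

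(ii) If $D(t)=D_0t^{-1-\alpha}$, then $\mathcal R_{\rm all}\asymp\mathcal R_{\rm non}\asymp m^{-2\alpha/(2\alpha+1)}$. This rate is attained by $\VC$ with $d=\lceil m^{1/(2\alpha+1)}\rceil$.

The lower bounds hold even for procedures that know $g$ and observe the values of $m$ records of their choice.
\end{theorem}

In part (i), a budget of $(\beta_1+\beta_2)N$ already gives $m=N$. This is the cost of computing $g(\overline X)$ once. At that cost CB is asymptotically minimax among all estimators based on the whole sample, including those that use an analytical formula.

\csection{TWO EXAMPLES}

The figures in this section follow from the theorems; no simulation is involved.

First let the $X_t$ be independent $N(\mu,1)$ variables with $\mu\ne0$, and take $g(x)=x^2$ and $\ell=1$. Then $\sigma^2=4\mu^2$, $b_1=4-4\mu^2$ and $v_1=32\mu^4+64\mu^2$. The bias of BLB is upward when $|\mu|<1$, whereas it is always downward for a mean. The rule for the mean of normal data gives $B=(\beta_2n/\beta_1)^{1/2}$. This exceeds \eqref{Bstar} by the factor $(1+2/\mu^2)^{1/2}$, which can be arbitrarily large.

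Next suppose that (C1)--(C3) hold with $\gamma(t)=\rho^{|t|}$ for some $0<\rho<1$, and let $C=(\beta_1+\beta_2)N$. The relative MSE of the best admissible BLB, and the bound for CB, are asymptotically
\[
8\Big\{\frac{\rho\beta_1}{(1-\rho^2)(\beta_1+\beta_2)N}\Big\}^{1/2}\qquad\text{and}\qquad\frac{2\log N}{N\log(1/\rho)},
\]
respectively. At the same cost, the gain is at least of order $\sqrt N/\log N$.

\csection{CONCLUDING REMARKS}

We have extended the MSE formula for BLB to nonlinear statistics and dependent data, and solved the resulting selection problem. We have also found the best accuracy that resampling can reach within a budget. Some questions remain. For adaptive procedures the constant is known only within a factor of two, and for polynomial decay we have only the rate. Theorem 2 concerns subsets made of independently drawn blocks, and does not cover subsets that form a single stretch of the series. The cutoff $d$ uses the envelope $D$. Finally, $d$ grows only logarithmically in Theorem 4(i), so the limit may be approached slowly. The finite-sample performance of CB has yet to be studied.

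\begin{center}{\bf\large APPENDIX}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We write $\xi=O_*(r)$ if $\|\xi\|_p\le c_pr$ for every $p$. Here $c_p$, like the constants in $O(\cdot)$ and $\lesssim$, depends only on the constants in the conditions. By H\"older's and Jensen's inequalities, such bounds may be multiplied and are preserved by conditional expectation.

\asub{A.1. Moment Bounds}

\begin{lemma}
Let $p\ge2$, and let $\xi\in L^p$ be a Hilbert-valued function of independent variables $e_t$. Then $\|\xi-E\xi\|_p^2\le p^2\sum_t\|\xi-\xi^{[t]}\|_p^2$. In particular, if $\|\xi-\xi^{[t]}\|_p\le n^{-1}\sum_{i=1}^n\omega(i-t)$ for all $t$, with $\omega\ge0$, then $\|\xi-E\xi\|_p\le pn^{-1/2}\sum_j\omega(j)$.
\end{lemma}

\begin{proof}
Reveal the $e_t$ one at a time. The resulting martingale differences $d_t$ satisfy $\|d_t\|_p\le\|\xi-\xi^{[t]}\|_p$. Burkholder's (1988) inequality for Hilbert-valued martingales states that $\|\sum d_t\|_p\le(p-1)\|(\sum|d_t|^2)^{1/2}\|_p$. Minkowski's inequality gives the first claim. For the second, the given bounds are each at most $n^{-1}\sum\omega$, and their sum over $t$ is $\sum\omega$.
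\end{proof}

Consequently a mean of $n$ consecutive records is $\mu+O_*(n^{-1/2})$, and $Z_i=O_*(1)$. Applied conditionally, the lemma also shows that an average of $k$ conditionally i.i.d.\ draws, each $O_*(1)$, differs from its conditional mean by $O_*(k^{-1/2})$. Orthogonality of the martingale differences gives $|\gamma(t)|\le|a|^2\sum_j\delta_2(j)\delta_2(j+t)$, so $\gamma$ is summable.

Let $W_i=(Z_i,Z_i\otimes Z_i)$, with the Hilbert--Schmidt norm on the second component, and let $w=EW_i=(0,\Sigma_\ell)$. Since $\|Z_i-Z_i^{[t]}\|_p\le\ell^{-1/2}\sum_{u=0}^{\ell-1}\delta_p(i+u-t)$, H\"older's inequality gives
\begin{equation}\label{Wdep}
\|W_i-W_i^{[t]}\|_p\le\omega_p(i-t)\quad\text{with}\quad\sum_j\omega_p(j)=O(\sqrt\ell).
\end{equation}
Let $\overline W$ be the average over all $N_\ell$ blocks, and $\overline W^*$ the average over one subset. As $N_\ell\ge N/2$ and $k\le K$, Lemma 1 yields
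\begin{equation}\label{Wbar}
\overline W-w=O_*(K^{-1/2}),\qquad \overline W^*-w=O_*(k^{-1/2}).
\end{equation}

\asub{A.2. Proof of Theorem 1}

Let $\mB$ denote one subset and $U=K\ell\{g(\overline X^{(1,1)})-g(\overline X^{(1)})\}^2$ one term of the estimator. Put $T=E(U|\mS,\mB)$. Then $E\VB=ET$ and
\begin{equation}\label{total}
\var(\VB)=\frac{E\var(U|\mS,\mB)}{RB}+\frac{E\var(T|\mS)}R+\var\{E(T|\mS)\}.
\end{equation}

{\it Step 1. Localization.} Multiply $g$ by a smooth function of $|x-\mu|^2$ that equals 1 for $|x-\mu|\le1/(3\Lambda)$ and vanishes for $|x-\mu|\ge1/(2\Lambda)$. Both means in $U$ are $\mu+O_*(n^{-1/2})$. Hence $U$ changes with probability $O(n^{-p})$ for every $p$, and both versions of $U$ are $O_*(N)$. Since $n\ge N^\kappa$, the estimator changes by $O(N^{-2})$ in $L^2$. This is absorbed by the stated remainders. We may thus assume that the first four derivatives of $g$ are bounded everywhere. The same is then true of $f(z)=\sqrt\ell\,g(\mu+z/\sqrt\ell)$, uniformly in $\ell$.

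{\it Step 2. Resampling.} Let $\overline Z^*$ and $\overline Z^{**}$ be the averages of the $Z_i$ over the subset and the resample. Put $\Xi=\sqrt K(\overline Z^{**}-\overline Z^*)=O_*(1)$. By Taylor's theorem,
\[
U=\ip{\nabla f(\overline Z^*)}\Xi^2+K^{-1/2}\ip{\nabla f(\overline Z^*)}\Xi\,\nabla^2f(\overline Z^*)[\Xi,\Xi]+O_*(K^{-1}).
\]
Given $(\mS,\mB)$, $\Xi$ is a normalized sum of $K$ centered i.i.d.\ terms. The conditional mean of a trilinear form in $\Xi$ is therefore $K^{-1/2}$ times that of the same form in one term. Define $\Psi(z,S)=\ip{\nabla f(z)}{(S-z\otimes z)\nabla f(z)}$. The conditional second and fourth moments of $\ip{\nabla f(\overline Z^*)}\Xi$ are $\Psi(\overline W^*)$ and $3\Psi(\overline W^*)^2+O_*(K^{-1})$. Hence
\begin{equation}\label{T}
T=\Psi(\overline W^*)+O_*(K^{-1}),\qquad E\var(U|\mS,\mB)=2E\Psi(\overline W^*)^2+O(K^{-1/2}).
\end{equation}

{\it Step 3. Subsampling.} The first three derivatives of $\Psi$ at $x$ are $O\{(1+|x-w|)^2\}$, and $\Psi(w)=\sigma_\ell^2$. We have
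\[
\nabla f(z)=a+\ell^{-1/2}Hz+(2\ell)^{-1}\nabla^3g(\mu)[z,z,\cdot]+O(|z|^3).
\]
So the linear and quadratic Taylor terms of $\Psi(z,\Sigma_\ell+S)$ at $(z,S)=0$ are
\begin{align*}
\Psi_1(z,S)&=\ip a{Sa}+2\ell^{-1/2}\ip{\Sigma_\ell a}{Hz},\\
\Psi_2(z,S)&=-\ip az^2+2\ell^{-1/2}\ip{Sa}{Hz}+\ell^{-1}\big\{\ip{Hz}{\Sigma_\ell Hz}+\nabla^3g(\mu)[z,z,\Sigma_\ell a]\big\}.
\end{align*}
Thus $\Psi_1(W_i-w)=\phi_i$ and $E\Psi_2(W_1-w)=b_\ell$. The stated orders of $v_\ell$, $\var(\overline\phi)$ and $b_\ell$ follow from Section A.1. The $k$ blocks are conditionally i.i.d., so
\[
E\Psi_2(\overline W^*-w)=b_\ell/k+(1-1/k)E\Psi_2(\overline W-w)=b_\ell/k+O(K^{-1}).
\]
The cubic remainder is $O_*(k^{-3/2})$ by \eqref{Wbar}. Together with \eqref{T}, this proves \eqref{mean}.

Also $T=\sigma_\ell^2+\overline\phi^*+O_*(k^{-1})$, where $\overline\phi^*=O_*(k^{-1/2})$ is the subset average of the $\phi_i$. Since $E\var(\overline\phi^*|\mS)=\{v_\ell-\var(\overline\phi)\}/k$, we obtain
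\begin{equation}\label{two}
E\var(U|\mS,\mB)=2\sigma_\ell^4+O(k^{-1/2}),\qquad E\var(T|\mS)=v_\ell/k+O(k^{-3/2}).
\end{equation}

{\it Step 4. The whole sample.} Let $\psi(x)=\Psi(x)-\sigma_\ell^2-\Psi_1(x-w)$ and $\xi=E\{\psi(\overline W^*)|\mS\}$. Then $E(T|\mS)=\sigma_\ell^2+\overline\phi+\xi+O_*(K^{-1})$. With $\chi(x)=|x-w|(1+|x-w|)^2$, the mean value theorem gives
\[
|\psi(x)-\psi(x')|\lesssim\{\chi(x)+\chi(x')\}|x-x'|.
\]
Replace $e_t$ by its copy, keeping the indices of the drawn blocks fixed. Then $\overline W^*$ moves by at most the average of $|W_i-W_i^{[t]}|$ over those indices. By symmetry among the $k$ draws,
\[
\|\xi-\xi^{[t]}\|_2\lesssim N_\ell^{-1}\sum_i\|W_i-W_i^{[t]}\|_4\,\|\chi(\overline W^*_{(i)})\|_4,
\]
where $\overline W^*_{(i)}$ is the subset average with the first index set to $i$. By \eqref{Wbar} for the other $k-1$ draws, $\overline W_{(i)}^*-w=O_*(k^{-1/2})$ uniformly in $i$. Now \eqref{Wdep} and Lemma 1 give $\var(\xi)=O\{(kK)^{-1}\}$. Therefore $\var\{E(T|\mS)\}=\var(\overline\phi)+O(k^{-1/2}K^{-1})$. With \eqref{total} and \eqref{two}, this proves \eqref{var}.

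{\it Step 5. Linear statistics.} Let $\hat c_j$ and $c_j^*$ be the $j$th empirical central moments of $\ip a{Z_i}$ over all blocks and over the subset. Direct calculation gives
\begin{gather*}
T=c_2^*,\qquad \var(U|\mS,\mB)=2c_2^{*2}+(c_4^*-3c_2^{*2})/K,\\
E(T|\mS)=(1-1/k)\hat c_2,\qquad \var(T|\mS)=(\hat c_4-\hat c_2^2)/k+O(\hat c_4/k^2).
\end{gather*}
Under (C1) with $p=4$, Section A.1 shows that $\|\overline\phi\|_2$ and the $L^4$ norm of $N_\ell^{-1}\sum_i\ip a{Z_i}$ are $O(K^{-1/2})$. Hence
\[
\|\hat c_2-\sigma_\ell^2-\overline\phi\|_2=O(K^{-1}),\qquad E\hat c_4=v_\ell+\sigma_\ell^4+O(K^{-1/2}),\qquad Ec_4^*=O(1).
\]
It follows that $\|c_2^*-\sigma_\ell^2\|_2=O(k^{-1/2})$. Substitution in \eqref{total} gives \eqref{mean} and \eqref{var}.\qed

\asub{A.3. Proof of Theorem 2}

We begin with (ii). For the lower bound it suffices, by passing to subsequences, to consider admissible sequences with $\MSE=O(C^{-1/2})$. The budget implies $1/(RB)\ge\beta_1n/C$. By \eqref{total} and \eqref{two},
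\[
\var(\VB)\ge\{2\sigma_\ell^4+o(1)\}\beta_1n/C-O(N^{-2}),
\]
where the last term comes from the localization and is $o(C^{-1/2})$. As $\sigma_\ell^2\ge\gamma(0)>0$, this forces $n=O(C^{1/2})=o(N)$. Thus $1/K=o(1/k)$, and the bias is $\sigma_\ell^2-\sigma^2+\{b_\ell+o(1)\}/k$.

The difference $\sigma^2-\sigma_\ell^2=\sum_t\min(1,|t|/\ell)\gamma(t)$ is positive for each fixed $\ell$. The bias can therefore vanish only if $\ell\to\infty$. In that case $\ell(\sigma^2-\sigma_\ell^2)\to\Gamma$ and $b_\ell\to-\sigma^2$. Up to factors $1+o(1)$,
\[
\MSE\ge\Big(\frac\Gamma\ell+\frac{\sigma^2}k\Big)^2+\frac{2\sigma^4\beta_1n}C\ge\frac{4\Gamma\sigma^2}n+\frac{2\sigma^4\beta_1n}C\ge4\sigma^3\Big(\frac{2\Gamma\beta_1}C\Big)^{1/2}.
\]
The stated $(k,\ell)$ is admissible and makes the last two inequalities asymptotic equalities. The stated $(B,R)$ gives $R\to\infty$, $1/(RB)\sim\beta_1n/C$ and $1/(kR)=o\{1/(RB)\}$. Finally, $1/K\asymp C^{1/4}/N=o(C^{-1/2})$. So Theorem 1 shows that the bound is attained.

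In (i), the same argument shows that $\MSE=O(C^{-2/3})$ forces $n=O(C^{1/3})=o(N)$. Then $\MSE\ge\{1+o(1)\}(b_1^2/n^2+2\sigma^4\beta_1n/C)$. Minimizing over $n=k$ gives the stated value. It is attained because $1/N=o(C^{-2/3})$.\qed

\asub{A.4. Proof of Theorem 3}

{\it Step 1. Cost.} We have $J,h\to\infty$, $Jh\ge d$, $Jh\sim d$ and $2^L\le\max(1,2\sqrt{R_*})$. Hence
\[
m_0\lesssim Jh(R_*+2^L)\lesssim m/J+Jh+\sqrt{mh}=o(m).
\]
Thus $Mh\sim m$, and eventually $n_L\le N$.

{\it Step 2. Expansion of a pooled fit.} In this proof let $Z_j=\sqrt h(\overline X_j-\mu)$ and $z_j=\ip a{Z_j}$. Let $A$ be a random list of size $n$, with $n=0$ or $h\le n\le N$. For $n\geq h$, Section A.1 gives $\overline A-\mu=O_*(n^{-1/2})$. Put
\[
\epsilon=\frac{\sqrt h}{n+h},\qquad x_A=\frac{n(\overline A-\mu)}{n+h},\qquad\text{so that}\qquad y_j(A)=\epsilon^{-1}g(\mu+x_A+\epsilon Z_j),
\]
with $x_\emptyset=0$. Both $x_A$ and $\epsilon Z_j$ are $O_*\{(n+h)^{-1/2}\}$, and $(n+h)^{-1}\le\epsilon$.

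Let $P$ be the cubic Taylor polynomial of $g(\mu+\cdot)$. By (C2),
\[
|g(\mu+x)-P(x)|\lesssim|x|^4+|x|^{\max(4,\Lambda)}\quad\text{for all }x.
\]
Replacing $g$ by $P$ therefore changes $y_j(A)$ by $O_*\{\epsilon^{-1}(n+h)^{-2}\}=O_*(\epsilon)$. Furthermore,
\[
\epsilon^{-1}\{P(x_A+\epsilon Z_j)-P(x_A)\}=z_j+\ip{Hx_A}{Z_j}+O_*(\epsilon),
\]
since every other term has a factor $\epsilon$ or is quadratic in $x_A$. For $n\ge h$, we also have $x_A-(\overline A-\mu)=O_*[h/\{(n+h)\sqrt n\}]=O_*(\epsilon)$.

The term $\epsilon^{-1}P(x_A)$ does not depend on $j$, so it cancels in $q=q_{i,i'}$. Expand the $2J+1$ products in $q$, noting that $(i,i')$ is independent of $(\mS,A)$. We get $q\{y(\emptyset)\}=q(z)+O_*(Jh^{-1/2})$. For $n\ge h$, using $1/n\le2\epsilon$, we get
\begin{equation}\label{q}
q\{y(A)\}=q(z)+\ip u{\overline A-\mu}+O_*(J\sqrt h/n).
\end{equation}
Here $u=O_*(J)$ depends only on $(\mS,i,i')$, and not on $A$ or $n$.

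{\it Step 3. The corrections.} Since $\overline A=(\overline{A'}+\overline{A''})/2$, the first two terms of \eqref{q} cancel in $\Delta_s$ for $s\ge1$. For $s=0$ the linear term is $O_*(Jh^{-1/2})$. Thus $\Delta_s=O_*(Jh^{-1/2}2^{-s})$ for all $s$, and
\[
E\var(\VC|\mS)\le\sum_s\frac{E\Delta_s^2}{R_s}\lesssim\frac{J^2}{hR_*}\sum_s2^{-s/2}\lesssim\frac{J^4}m .
\]
The conditional means telescope, giving $E(\VC|\mS)=E[q\{y(A)\}|\mS]$ with $|A|=n_L$. By \eqref{q}, this equals
\[
Q(z)+\ip{E(u|\mS)}{\overline X-\mu}+O_*(Jh^{-1/2}2^{-L}).
\]
Here $\overline X-\mu=O_*(m^{-1/2})$ and $h^{-1/2}2^{-L}\le J/\sqrt m$. Therefore
\begin{equation}\label{oracle}
\|\VC-Q(z)\|_2\lesssim J^2/\sqrt m=o(\sqrt{d/m}).
\end{equation}

{\it Step 4. The linear estimator.} Let $\Theta_{ij}=I(1\le i\le M,\ |i-j|\le J)$. Then $Q(z)$ equals $z^\top\Theta z/M$ minus the product of two averages, of orders $O_*(M^{-1/2})$ and $O_*(JM^{-1/2})$. This product is $O_*(d/m)$, which is negligible.

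The mean of $z^\top\Theta z/M$ is $\sum_t\lambda_t\gamma(t)$, where $0\le\lambda_t\le1$, and $\lambda_t=1$ for $|t|\le Jh$. Its bias is thus at most $\sum_{|t|>d}|\gamma(t)|$.

Let $\Phi$ be the covariance matrix of $z$, and let $r_h=\sum_t\min(1,|t|/h)|\gamma(t)|$. Then $r_h\to0$, uniformly under a common summable bound. The diagonal entries of $\Phi$ are at most $\sigma^2+r_h$. The absolute off-diagonal entries in any row sum to at most $r_h$. Hence $\|\Phi\|_{\rm op}\le\sigma^2+2r_h$. By (C3),
\begin{align*}
\var(z^\top\Theta z)&=\tr(\Theta\Phi\Theta\Phi)+\tr(\Theta\Phi\Theta^\top\Phi)+\sum\Theta_{ij}\Theta_{i'j'}\cum(z_i,z_j,z_{i'},z_{j'})\\
&\le2(\sigma^2+2r_h)^2M(2J+1)+\Lambda M/h .
\end{align*}
Since $J/M\sim d/m$, the variance of $z^\top\Theta z/M$ is at most $\{4\sigma^4+o(1)\}d/m$. Combining this with \eqref{oracle} completes the proof.\qed

\asub{A.5. Proof of Theorem 4}

The upper bounds follow from Theorem 3. In (i), $\log\sum_{t>d}D(t)\sim-\lambda d^\nu$, so the chosen $d$ is asymptotic to $\{\log m/(2\lambda)\}^{1/\nu}$. The tail sum is then $o(\sqrt{d/m})$. In (ii), the squared tail sum and $d/m$ have the same order.

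For the lower bounds, let $G_{ij}=I(1\le|i-j|\le d)$. Choose $0<\tau\le D(d)$ with $\ve=2d\tau\le1/2$. For $|\vartheta|\le\tau$, let $\xi=(I+\vartheta G)^{1/2}e$ on $\mathbb Z$, where $e$ is standard Gaussian white noise. Put $a=\nabla g(\mu_0)$ and $X_t=\mu_0+a\xi_t/|a|^2$. Then $Y_t=\xi_t$ and $\sigma^2=1+2d\vartheta$. By the binomial series, the moving-average coefficients of $\xi$ have absolute sum at most 2. Hence $\sum_j\delta_p(j)\le3\sqrt p/|a|$, and these laws belong to $\mathcal P(D)$.

Every record that enters a fit costs at least $\beta_1+\beta_2$, so a procedure uses at most $m$ distinct records. We reveal their values to it, and let it read more until it has exactly $m$. We condition on its random numbers. It then reads distinct indices $i_1,\dots,i_m$, where $i_t$ is determined by the $\sigma$-field $\mathcal F_{t-1}$ of the first $t-1$ values.

\begin{lemma}
The Fisher information for $\vartheta$ in the $m$ values is at most $md/(1-\ve)^2$ if the indices are fixed. For any adaptive rule it is at most $2md\{1+O(\ve+1/d)\}$. Both bounds hold uniformly over $|\vartheta|\le\tau$.
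\end{lemma}

\begin{proof}
Restrict $G$, $\xi$ and $\Sigma=I+\vartheta G$ to $\{1,\dots,N\}$, and let $S_t=\{i_1,\dots,i_t\}$. Every principal submatrix $\Sigma_S$ has eigenvalues at least $1-\ve$. For fixed indices, with $S=S_m$, the information is
\[
\tfrac12\tr\{(\Sigma_S^{-1}G_S)^2\}\le\tfrac12(1-\ve)^{-2}\tr(G_S^2)\le md/(1-\ve)^2 .
\]

Now consider an adaptive rule. The density of the observed values is the $N(0,\Sigma_{S_m})$ density, with the indices computed from those values. In particular, the conditional law of $\xi_{i_t}$ given $\mathcal F_{t-1}$ is the usual Gaussian one. Denote its variance by $\varsigma_t^2\ge1-\ve$. Let $\Omega_t$ be $\Sigma_{S_t}^{-1}$ padded with zeros, with $\Omega_0=0$. Let $\mathbf 1_i$ be the $i$th unit vector, and put
\[
r_t=\vartheta\,\Omega_{t-1}G\mathbf 1_{i_t},\qquad w_t=(\mathbf 1_{i_t}-r_t)/\varsigma_t,\qquad \zeta_t=w_t^\top\xi .
\]
Then $w_t$ is $\mathcal F_{t-1}$-measurable, and $\zeta_t$ is $N(0,1)$ given $\mathcal F_{t-1}$. Block inversion gives $\Omega_t=\Omega_{t-1}+w_tw_t^\top$. So $\eta_t=G\Omega_t\xi$ is a vector martingale with increments $Gw_t\zeta_t$. The score is
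\[
\tfrac12\{\xi^\top\Omega_mG\Omega_m\xi-\tr(\Omega_mG)\}=\sum_{t=1}^m\big\{w_t^\top\eta_{t-1}\,\zeta_t+\tfrac12w_t^\top Gw_t(\zeta_t^2-1)\big\}.
\]
It has mean zero, and its variance is
\begin{equation}\label{info}
\sum_tE(w_t^\top\eta_{t-1})^2+\tfrac12\sum_tE(w_t^\top Gw_t)^2 .
\end{equation}

Let $\Pi=\sum_{j\ge1}(\tau G)^j$. This matrix is symmetric and nonnegative, with row sums at most $2\ve$. The Neumann series for $\Omega_{t-1}$ shows that $|r_t(x)|\le\Pi_{x,i_t}$ for every coordinate $x$. The absolute entries of $w_t$ therefore have a bounded sum, and the second term of \eqref{info} is $O(m)$.

For the first term, note that each column of $G$ has at most $2d$ ones. Hence
\[
E|\eta_m|^2=E\tr(G\Omega_mG)\le2md/(1-\ve).
\]
Let $T_x=t-1$ if $i_t=x$, and $T_x=m$ if $x$ is never read. This is a stopping time, because $i_t$ is $\mathcal F_{t-1}$-measurable. Since the indices are distinct, optional stopping gives
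\[
\sum_tE\,\eta_{t-1}(i_t)^2\le\sum_xE\,\eta_{T_x}(x)^2\le E|\eta_m|^2 .
\]
Let $\eta^*(x)=\max_t|\eta_t(x)|$, so that $|r_t^\top\eta_{t-1}|\le(\Pi\eta^*)(i_t)$. Doob's inequality gives
\[
\sum_tE(r_t^\top\eta_{t-1})^2\le E|\Pi\eta^*|^2\le4\ve^2E|\eta^*|^2\le16\ve^2E|\eta_m|^2 .
\]
By Minkowski's inequality, the first term of \eqref{info} is at most $2md(1+4\ve)^2/(1-\ve)^2$.
\end{proof}

We use the van Trees inequality (Gill and Levit, 1995). Consider positive densities that are smooth in $\vartheta$, with mean-zero scores and information at most $I^*$ on $[-\tau,\tau]$. Under the prior density $\tau^{-1}\cos^2\{\pi\vartheta/(2\tau)\}$, every estimator of $\vartheta$ then has Bayes quadratic risk at least $(I^*+\pi^2/\tau^2)^{-1}$. This bound survives averaging over the random numbers of the procedure. Since $\sigma^2=1+2d\vartheta\le1+\ve$, it follows that
\begin{equation}\label{vT}
\sup_{\mathcal P(D)}E(\widehat V/\sigma^2-1)^2\ge\frac{4d^2}{(1+\ve)^2(I^*+\pi^2/\tau^2)} .
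\end{equation}

For (i), take $\tau=m^{-1/2}$ and let $d$ be the largest integer with $D(d)\ge\tau$. Then $d\sim\{\log m/(2\lambda)\}^{1/\nu}$, $\ve\to0$ and $\tau^{-2}=o(md)$. By Lemma 2, the bound \eqref{vT} is $\{4+o(1)\}d/m$ for nonadaptive procedures, and $\{2+o(1)\}d/m$ for all procedures.

For (ii), take $d=\lceil m^{1/(2\alpha+1)}\rceil$ and $\tau=D(d)$. Then $\ve\to0$ and $\tau^{-2}\asymp md$. So \eqref{vT} is of order $d/m\asymp m^{-2\alpha/(2\alpha+1)}$.\qed

\begin{center}{\bf\large REFERENCES}\end{center}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Blanchet, J. H. and Glynn, P. W. (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. {\it Proc.\ Winter Simulation Conference}, 3656--3667.
\item Bujok, K., Hambly, B. M. and Reisinger, C. (2015). Multilevel simulation of functionals of Bernoulli random variables with application to basket credit derivatives. {\it Methodol.\ Comput.\ Appl.\ Probab.}, 17, 579--604.
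\item Burkholder, D. L. (1988). Sharp inequalities for martingales and stochastic integrals. {\it Ast\'erisque}, 157--158, 75--94.
\item Carlstein, E. (1986). The use of subseries values for estimating the variance of a general statistic from a stationary sequence. {\it Ann.\ Statist.}, 14, 1171--1179.
\item Efromovich, S. (1998). Data-driven efficient estimation of the spectral density. {\it J.\ Amer.\ Statist.\ Assoc.}, 93, 762--769.
\item Eldar, Y. C., Li, J., Musco, C. and Musco, C. (2020). Sample efficient Toeplitz covariance estimation. {\it Proc.\ SODA}; arXiv:1905.05643.
\item Giles, M. B. (2008). Multilevel Monte Carlo path simulation. {\it Oper.\ Res.}, 56, 607--617.
\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\it Bernoulli}, 1, 59--79.
\item Golubev, G. K. and Levit, B. Y. (1996). Asymptotically efficient estimation for analytic distributions. {\it Math.\ Methods Statist.}, 5, 357--368.
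\item Hall, P., Horowitz, J. L. and Jing, B.-Y. (1995). On blocking rules for the bootstrap with dependent data. {\it Biometrika}, 82, 561--574.
\item Kleiner, A., Talwalkar, A., Sarkar, P. and Jordan, M. I. (2014). A scalable bootstrap for massive data. {\it J.\ R.\ Stat.\ Soc.\ B}, 76, 795--816.
\item K\"unsch, H. R. (1989). The jackknife and the bootstrap for general stationary observations. {\it Ann.\ Statist.}, 17, 1217--1241.
\item Liu, Y. and Flegal, J. M. (2018). Weighted batch means estimators in Markov chain Monte Carlo. arXiv:1805.08283.
\item Ma, Y., Leng, C. and Wang, H. (2024). Optimal subsampling bootstrap for massive data. {\it J.\ Bus.\ Econom.\ Statist.}, 42, 174--186.
\item Ma, Y. and Wang, H. (2020). Hyperparameter selection for subsampling bootstraps. arXiv:2006.01786.
\item Politis, D. N. and Romano, J. P. (1995). Bias-corrected nonparametric spectral estimation. {\it J.\ Time Ser.\ Anal.}, 16, 67--103.
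\item Sengupta, S., Volgushev, S. and Shao, X. (2016). A subsampled double bootstrap for massive data. {\it J.\ Amer.\ Statist.\ Assoc.}, 111, 1222--1232.
\item Su, Z., Pasupathy, R., Yeh, Y. and Glynn, P. W. (2023). Overlapping batch confidence intervals on statistical functionals constructed from time series. arXiv:2307.08609.
\item Vats, D. and Flegal, J. M. (2022). Lugsail lag windows for estimating time-average covariance matrices. {\it Biometrika}, 109, 735--750.
\item Wu, W. B. (2005). Nonlinear system theory: another look at dependence. {\it Proc.\ Natl.\ Acad.\ Sci.\ USA}, 102, 14150--14154.
\end{list}}

\end{document}
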